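\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newcommand{\eps}{{\varepsilon}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\diff}{{\,\mathrm{d}}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newdefinition{remark}{Remark}
\newdefinition{example}{Example}

\begin{document}

\begin{frontmatter}

\title{A Note on Transience and Mixing Conditions for Random Walk in Random Scenery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a random walk on $\Z^d$ in a non-constant i.i.d.\ scenery, we show that strong mixing and $\rho$-mixing of the process of steps and colors are both equivalent to transience of the walk. The $\rho$-mixing coefficients are the norms of explicit operators that do not depend on the law of the scenery. For centered walks with finite variance that generate $\Z^d$, $d\ge3$, the $\alpha$- and $\rho$-mixing coefficients have exact order $k^{1-d/2}$, whether or not the steps are observed. For simple random walk in $d\ge5$ and finitely many colors, the $\beta$-mixing coefficients of the process of steps and colors are $k^{2-d/2}e^{-h_k}$, with $h_k$ of order $(\log k)^{1-2/d}$. For the colors alone, transience is not necessary: there is a symmetric recurrent walk on $\Z$ whose color record is strongly mixing for every i.i.d.\ scenery with finitely many colors.
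\end{abstract}

\end{frontmatter}

%% ====================
\section{Introduction} \label{sec:intro}
%% ====================

Notions of weak dependence are told apart by examples, and one of the most useful is the random walk in random scenery. The sites of $\Z^d$ receive independent random colors, and a random walker reports each step together with the color of the site it reaches. The sequence of colors alone is called the color record.

The ergodic theory of the process of steps and colors is well developed, see the survey by \cite{denHollander2006}. Its tail $\sigma$-algebra is trivial \citep{meilijson1974}. It is not Bernoulli for simple random walk on $\Z$ \citep{kalikow1982}. \cite{denHollander1997} showed that it is Bernoulli for every transient walk, and that it is $\beta$-mixing exactly if the past and the future of the walk have finitely many sites in common. For simple random walk, this means $d\ge5$. Correlations of regular observables in related models were studied by \cite{dolgopyat2022}.

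Time series analysis more often relies on strong mixing in the sense of \cite{rosenblatt1956}, also called $\alpha$-mixing, or on $\rho$-mixing. The conditions are related by
\begin{equation*}
	\beta\text{-mixing}\quad\Longrightarrow\quad\alpha\text{-mixing}\quad\Longleftarrow\quad\rho\text{-mixing},
\end{equation*}
and no other implication holds between them \citep{bradley2005}. In a comparison of mixing with physical dependence, \citet[Example~1]{heinrichs2026} presents the color record of simple random walk on $\Z$ as a $\beta$-mixing, and hence strongly mixing, time series. The theorem cited there requires a walk with drift, and we will see that this record is not strongly mixing. The example leads to a question that the results above leave unanswered: \emph{when is a random walk in random scenery strongly mixing, and at what rate?} We know of no earlier positive result beyond what follows from $\beta$-mixing.

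We show that the process of steps and colors is strongly mixing if and only if the walk is transient, and that it is then even $\rho$-mixing. For simple random walk and finitely many colors, we obtain the following picture, where $h_k$ is of order $(\log k)^{1-2/d}$. Only the qualitative content of the last row is taken from \cite{denHollander1997}.
\begin{equation*}
	\renewcommand{\arraystretch}{1.25}
	\begin{array}{c|ccc}
		& d=1,2 & d=3,4 & d\ge5\\ \hline
		\alpha(k),\ \rho(k) & 1/4,\ 1 & \asymp k^{1-d/2} & \asymp k^{1-d/2}\\
		\beta(k) & \not\to0 & \not\to0 & k^{2-d/2}e^{-h_k}
	\end{array}
\end{equation*}
We also show that the criterion depends on the steps being observed, since the color record of a recurrent walk can be strongly mixing.

%% ====================
\section{Main Results} \label{sec:main}
%% ====================

Let $(\eps_i)_{i\in\Z}$ be i.i.d.\ random variables in $\Z^d$ whose support generates $\Z^d$ as a group. Define the walk by $S_0=0$ and $S_i-S_{i-1}=\eps_i$, and write $p_n(x)=\pr(S_n=x)$. The \textit{scenery} $\eta=(\eta_x)_{x\in\Z^d}$ consists of i.i.d.\ real random variables that are not almost surely constant and are independent of the walk. These assumptions are in force throughout. We study the stationary processes
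\begin{equation*}
	X_i=\eta_{S_i}\qquad\text{and}\qquad Z_i=(\eps_i,X_i),\qquad i\in\Z.
\end{equation*}

For two $\sigma$-algebras $\Fc$ and $\Gc$, let
\begin{align*}
	\alpha(\Fc,\Gc)&=\sup\big\{|\pr(F\cap G)-\pr(F)\pr(G)|:F\in\Fc,\ G\in\Gc\big\},\\
	\rho(\Fc,\Gc)&=\sup\big\{|\operatorname{Corr}(f,g)|:f\in L^2(\Fc),\ g\in L^2(\Gc)\big\},
\end{align*}
and let $\beta(\Fc,\Gc)\in[0,1]$ be the total variation distance between the joint law and the product of its marginals. Random variables may stand for the $\sigma$-algebras they generate. For a stationary process $Y$ and $k\in\N$, put
\begin{equation*}
	\alpha_Y(k)=\alpha\big((Y_i)_{i\le0},(Y_i)_{i\ge k}\big),
\end{equation*}
and define $\rho_Y(k)$ and $\beta_Y(k)$ in the same way. Each mixing condition asks that the respective coefficients tend to $0$. The coefficients are non-increasing in $k$, those of $X$ are bounded by those of $Z$, and $4\alpha_Y(k)\le\rho_Y(k)\le1$ \citep{bradley2005}.

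The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the laws of the steps and the colors, but not on $k$. We write $a_k\asymp b_k$ if $cb_k\le a_k\le Cb_k$.

\begin{example}\label{ex:srw}
	Consider simple random walk on $\Z^d$. If the sets $\{S_i:i\le0\}$ and $\{S_i:i\ge k\}$ are disjoint, the past and the future read independent parts of the scenery. For $d\ge5$, this observation gives $\beta_Z(k)\le Ck^{2-d/2}$. For $d=3,4$, the walk is transient, but the two sets almost surely have infinitely many sites in common for every $k$, and $Z$ is not $\beta$-mixing \citep{denHollander1997}.
\end{example}

Our first theorem shows that these common sites do not prevent strong mixing. Let
\begin{equation*}
	a(x)=\pr(S_i=x\text{ for some }i\le0),\qquad b(y)=\pr(S_i=y\text{ for some }i\ge1),
\end{equation*}
and let $K_k$ be the operator on $\ell^2(\Z^d)$ with matrix
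\begin{equation*}
	K_k(x,y)=\sqrt{a(x)}\;p_{k-1}(x-y)\,\sqrt{b(y)}.
\end{equation*}
Finally, let $r_k=\pr(S_i=0\text{ for some }i\ge k)$. The walk is transient if and only if $r_k\to0$.

\begin{theorem}\label{thm:main}
	For every $k\in\N$,
	\begin{equation*}
		\rho_Z(k)=\|K_k\|\le\sqrt{r_k}.
	\end{equation*}
	If the walk is transient, then $Z$ and $X$ are $\rho$-mixing and strongly mixing. If the walk is recurrent, then $\alpha_Z(k)=1/4$ for every $k$.
\end{theorem}

No moment or symmetry condition is needed here. For matching upper and lower bounds, we assume polynomial return probabilities.

\begin{assumption}\label{assump:return}
	There are $\gamma>0$ and $m_0\in\N$ such that, for all $n\in\N$,
	\begin{equation*}
		\sup_x p_n(x)\le Cn^{-\gamma}\qquad\text{and}\qquad p_{m_0n}(0)\ge cn^{-\gamma}.
	\end{equation*}
\end{assumption}

By the local limit theorem, every centered walk with finite variance satisfies Assumption \ref{assump:return} with $\gamma=d/2$ \citep[Section~7]{spitzer1976}.

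\begin{theorem}\label{thm:rate}
	Let Assumption \ref{assump:return} hold.
	\begin{enumerate}
		\item If $\gamma>1$, then $\alpha_X(k)\asymp\alpha_Z(k)\asymp\rho_X(k)\asymp\rho_Z(k)\asymp k^{1-\gamma}$.
		\item If $\gamma=1$, then $\alpha_X(k)\ge c/\log(k+1)$.
		\item If $\gamma<1$, then $X$ is not strongly mixing.
	\end{enumerate}
\end{theorem}

The third case contains simple random walk on $\Z$. By the first case, simple random walk on $\Z^3$ with two colors gives a finite-state process $Z$ that is $\rho$-mixing at rate $k^{-1/2}$ but not $\beta$-mixing. For $d\ge5$, the first case improves the bound on $\alpha_Z(k)$ from Example \ref{ex:srw} by a factor $k$. With finitely many colors, that bound does not give the order of $\beta_Z(k)$ either.

\begin{theorem}\label{thm:beta}
	Consider simple random walk on $\Z^d$ with $d\ge5$, and let $\eta_0$ take finitely many values. Then, for all sufficiently large $k$,
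	\begin{equation*}
		k^{2-d/2}\exp\big(-C(\log k)^{1-2/d}\big)\le\beta_Z(k)\le k^{2-d/2}\exp\big(-c(\log k)^{1-2/d}\big).
	\end{equation*}
\end{theorem}

The last theorem shows that the recurrent half of Theorem \ref{thm:main} does not carry over to the color record.

\begin{theorem}\label{thm:recurrent}
	There is a symmetric recurrent random walk on $\Z$ such that $X$ is strongly mixing whenever $\eta_0$ takes finitely many values.
\end{theorem}

For this walk, $\alpha_X(k)\to0$ although $\alpha_Z(k)=1/4$ for all $k$. We do not characterize the recurrent walks with a strongly mixing record. In particular, for the record of simple random walk on $\Z^2$, we only prove the lower bound in Theorem \ref{thm:rate}.

\begin{remark}
	The rates can be compared with the physical dependence measure $\delta_1(k)$ of \cite{wu2005}, the mean absolute change of $X_k$ when the innovation at time $0$ is resampled. Let the walk be transient, let $(\zeta_i)_{i\in\Z}$ be independent copies of $\eta_0$, independent of the walk, and put $T_i=\min\{n\in\Z:S_n=S_i\}$. Then $(\zeta_{T_i})_{i\in\Z}$ has the law of $X$ and is a causal function of the innovations $(\eps_i,\zeta_i)$, compare \cite{steif2001}. Its value at time $k\ge1$ can only change if $T_k\le0$ before or after the resampling, and $\pr(T_k\le0)=r_k$. Hence $\delta_1(k)\le4r_k$ if $|\eta_0|\le1$. For simple random walk, this gives $\delta_1(k)\le Ck^{1-d/2}$ if $d\ge3$, and $\sum_{h\ge k}\delta_1(h)\le Ck^{2-d/2}$ if $d\ge5$. These are the exponents of $\alpha_Z(k)$ and $\beta_Z(k)$, respectively.
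\end{remark}

%% ====================
\section{Auxiliary Results} \label{sec:aux}
%% ====================

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the inner product of $\ell^2(\Z^d)$, and $\eta_{z+\cdot}$ for the shifted scenery $(\eta_{z+x})_{x\in\Z^d}$.

The first proposition gives the maximal correlation of two observers who read the scenery on independent random sets, with a shift between them that neither of them knows. Orthogonal expansions were used in a similar way for maximal correlations of partial sums by \cite{dembo2001}, and for random subsets of independent variables by \cite{madiman2007} and \cite{galicza2024}. The additional step here is to group the terms into translation classes, which takes the unknown shift into account.

\begin{proposition}[Two samples of a scenery]\label{prop:maxcorr}
	Let $\omega_1$, $\omega_2$, $D$ and $\eta$ be independent, where $D$ has law $\mu$ on $\Z^d$. Let $A=A(\omega_1)$ and $B=B(\omega_2)$ be random subsets of $\Z^d$, and put
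	\begin{equation*}
		U=\big(\omega_1,(\eta_x)_{x\in A}\big),\qquad V=\big(\omega_2,(\eta_{D+y})_{y\in B}\big).
	\end{equation*}
	Then $\rho(U,V)=\|K\|$, where $K(x,y)=\pr(x\in A)^{1/2}\mu(x-y)\pr(y\in B)^{1/2}$. Moreover,
	\begin{align}
		\|K\|^2&\le\sup_x\big\{\pr(x\in A)\,\pr(x\in B+D)\big\},\label{eq:norm1}\\
		\|K\|^2&\le\sup_y\pr(y+D\in A)\cdot\sup_x\pr(x\in B+D).\label{eq:norm2}
	\end{align}
\end{proposition}

\begin{proof}
	Let $e_0=1,e_1,\dots$ be a finite or countable real orthonormal basis for the law of $\eta_0$. A \textit{pattern} $\lambda$ assigns an index $\lambda(w)$ to each $w\in\Z^d$, such that $\{w:\lambda(w)\ne0\}$ is finite and non-empty. No pattern is invariant under a non-zero translation. From each translation class, choose one pattern with $\lambda(0)\ne0$, and let $\lambda$ range over these representatives. The functions
	\begin{equation*}
		e_{\lambda,x}(\eta)=\prod_{w\in\Z^d}e_{\lambda(w)}(\eta_{x+w}),\qquad x\in\Z^d,
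	\end{equation*}
	together with the constant $1$, form an orthonormal basis for the law of $\eta$. They satisfy $e_{\lambda,y}(\eta_{z+\cdot})=e_{\lambda,y+z}(\eta)$.

	Let $f$ and $g$ be functions of $U$ and $V$, respectively, with mean $0$ and variance $1$. Expanding for fixed $\omega_1$ and $\omega_2$ gives
	\begin{align*}
		f&=f_0(\omega_1)+\sum_{\lambda,x}f_{\lambda,x}(\omega_1)\,e_{\lambda,x}(\eta),\\
		g&=g_0(\omega_2)+\sum_{\lambda,y}g_{\lambda,y}(\omega_2)\,e_{\lambda,y}(\eta_{D+\cdot}),
	\end{align*}
	with $\ex[f_0]=\ex[g_0]=0$. Put $u_\lambda(x)=\ex[f_{\lambda,x}^2]^{1/2}$ and $v_\lambda(y)=\ex[g_{\lambda,y}^2]^{1/2}$. Then $\sum_\lambda\|u_\lambda\|^2\le1$ and $\sum_\lambda\|v_\lambda\|^2\le1$. If $x\notin A(\omega_1)$, then $f$ does not depend on $\eta_x$, and $f_{\lambda,x}(\omega_1)=0$ because $\lambda(0)\ne0$. The same holds for $g$ and $B$. By the Cauchy--Schwarz inequality,
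	\begin{equation*}
		|\ex[f_{\lambda,x}]|\le\pr(x\in A)^{1/2}u_\lambda(x),\qquad|\ex[g_{\lambda,y}]|\le\pr(y\in B)^{1/2}v_\lambda(y).
	\end{equation*}
	We integrate first over $\omega_1$ and $\omega_2$, then over $\eta$, and then over $D$. This yields
	\begin{equation*}
		|\ex[fg]|=\Big|\sum_\lambda\sum_{x,y}\ex[f_{\lambda,x}]\,\mu(x-y)\,\ex[g_{\lambda,y}]\Big|\le\sum_\lambda\langle u_\lambda,Kv_\lambda\rangle\le\|K\|.
	\end{equation*}

	Conversely, let $u$ and $v$ be finitely supported unit vectors that vanish where $\pr(x\in A)=0$ and $\pr(y\in B)=0$, respectively. The random variables
	\begin{equation*}
		f=\sum_{x\in A}\frac{u(x)\,e_1(\eta_x)}{\pr(x\in A)^{1/2}},\qquad g=\sum_{y\in B}\frac{v(y)\,e_1(\eta_{D+y})}{\pr(y\in B)^{1/2}}
	\end{equation*}
	have mean $0$, variance $1$ and covariance $\langle u,Kv\rangle$. Hence $\rho(U,V)=\|K\|$.

	Finally, $\sum_y\mu(x-y)\pr(y\in B)=\pr(x\in B+D)$, so the Cauchy--Schwarz inequality gives
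	\begin{equation*}
		\|Kv\|^2\le\sum_yv(y)^2\sum_x\mu(x-y)\,\pr(x\in A)\,\pr(x\in B+D).
	\end{equation*}
	Now \eqref{eq:norm1} follows from $\sum_x\mu(x-y)=1$, and \eqref{eq:norm2} follows from $\sum_x\mu(x-y)\pr(x\in A)=\pr(y+D\in A)$.
\end{proof}

Lower bounds on $\alpha$ require bounded test functions. For these, we use a quantitative case of the positive correlation inequality of \cite{harris1960}.

\begin{proposition}[Covariance of truncated sums]\label{prop:cov}
	Let $(\xi_x)_{x\in\Z^d}$ be i.i.d.\ Bernoulli variables with mean $\theta\in(0,1)$, let $u,v\ge0$ be finitely supported, and put
	\begin{equation*}
		f=\arctan\Big(\sum_xu_x(\xi_x-\theta)\Big),\qquad g=\arctan\Big(\sum_xv_x(\xi_x-\theta)\Big).
	\end{equation*}
	Then $\cov(f,g)\ge0$. If $\|u\|\le M$ and $\|v\|\le M$, then
	\begin{equation*}
		\cov(f,g)\ge\frac{\theta(1-\theta)}{2(1+4M^2)^2}\,\langle u,v\rangle.
	\end{equation*}
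\end{proposition}

\begin{proof}
	Order the finitely many relevant sites. Let $\partial_xf\ge0$ be the increment of $f$ when $\xi_x$ is changed from $0$ to $1$. The martingale differences of $f$ are $(\xi_x-\theta)\,\ex[\partial_xf\mid(\xi_y)_{y<x}]$, and likewise for $g$. Therefore,
	\begin{equation*}
		\cov(f,g)=\theta(1-\theta)\sum_x\ex\big[\partial_xf(\xi)\,\partial_xg(\xi^x)\big]\ge0,
	\end{equation*}
	where $\xi^x$ agrees with $\xi$ before $x$ and is resampled from $x$ on. If $\|u\|,\|v\|\le M$, the sums $\sum_{y\ne x}u_y(\xi_y-\theta)$ and $\sum_{y\ne x}v_y(\xi^x_y-\theta)$ have variance at most $M^2/4$. By Chebyshev's inequality, both lie in $[-M,M]$ with probability at least $1/2$. On this event, $\partial_xf(\xi)\,\partial_xg(\xi^x)\ge u_xv_x/(1+4M^2)^2$, since $u_x,v_x\le M$ and $\arctan'\ge1/(1+4M^2)$ on $[-2M,2M]$.
\end{proof}

The third proposition is needed for Theorem \ref{thm:recurrent}. It says that the colors seen between two very long jumps are nearly independent of the whole scenery and the total displacement.

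\begin{proposition}[A block between two long jumps]\label{prop:block}
	Let $d=1$ and let $\eta_0$ take at most $q$ values. Let $\Gamma$ be a discrete random variable, and let $\Delta\in\Z$ and $m\in\N_0$ be functions of $\Gamma$. Let $\xi$ and $\xi'$ be uniform on $\{-L,\dots,L\}$, and assume that $\Gamma,\xi,\xi',\eta$ are independent. Then $W=(\Gamma,(\eta_{\xi+y})_{|y|\le m})$ satisfies
	\begin{equation*}
		\beta\big(W,(\eta,\xi+\Delta+\xi')\big)\le\kappa(L),
	\end{equation*}
	where the function $\kappa$ depends only on $q$ and the law of $(\Delta,m)$, and $\kappa(L)\to0$ as $L\to\infty$.
\end{proposition}

\begin{proof}
	Given $(\Gamma,\xi,\eta)$, the laws of $\Delta+\xi'$ and $\xi'$ have total variation distance $\min\{1,|\Delta|/(2L+1)\}$. Replacing $\Delta$ by $0$ therefore changes the $\beta$-coefficient by at most twice the expectation of this quantity.

	Given $\xi+\xi'$, the variable $\xi$ is uniform on an interval of $n=2L+1-|\xi+\xi'|$ integers. Hence $\beta(W,(\eta,\xi+\xi'))$ is the expected total variation distance between the empirical distribution of the words $(\eta_{x+y})_{|y|\le m}$, for $x$ in this interval, and the law of one such word. Given $m$ and the interval, there are at most $q^{2m+1}$ possible words. The frequency of each has variance at most $(4m+1)/n$, because words at distance more than $2m$ are independent. Thus we may take
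	\begin{equation*}
		\kappa(L)=2\,\ex\Big[\min\Big\{1,\frac{|\Delta|}{2L+1}\Big\}\Big]+\ex\Big[\min\Big\{1,q^{2m+1}\sqrt{\frac{4m+1}{n}}\Big\}\Big].
	\end{equation*}
	This tends to $0$, since $n\to\infty$ in probability as $L\to\infty$.
\end{proof}

%% ====================
\section{Proofs of the Theorems} \label{sec:proof}
%% ====================

In the first three proofs, we use the notation of Proposition \ref{prop:maxcorr} with $\omega_1=(\eps_i)_{i\le0}$, $\omega_2=(\eps_i)_{i\ge k}$ and
\begin{equation}\label{eq:setup}
	D=S_{k-1},\qquad A=\{S_i:i\le0\},\qquad B=\{S_i-S_{k-1}:i\ge k\}.
\end{equation}
Then $U$ and $V$ generate the same $\sigma$-algebras as $(Z_i)_{i\le0}$ and $(Z_i)_{i\ge k}$, respectively, and $K=K_k$.

\subsection{Proof of Theorem \ref{thm:main}}

Proposition \ref{prop:maxcorr} gives $\rho_Z(k)=\|K_k\|$. Note that $\pr(x\in B+D)$ is the probability that the walk visits $x$ at some time $i\ge k$. Since $(-S_{-i})_{i\ge0}$ has the same law as $(S_i)_{i\ge0}$, the number $\pr(x\in A)$ is the probability that the walk started at $x$ ever visits $0$. By the strong Markov property, the product of these two probabilities is at most $r_k$. Thus \eqref{eq:norm1} yields $\|K_k\|^2\le r_k$, which settles the transient case.

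Now let the walk be recurrent. As its steps generate $\Z^d$, we have $A=B=\Z^d$ almost surely \citep[Section~2]{spitzer1976}. So $U$ determines $\eta$, and $V$ determines $\eta_{D+\cdot}$. Choose a bounded function $h$ such that $h(\eta_0)$ has mean $0$ and variance $1$. With $I_n=\{-n,\dots,n\}^d$, put
\begin{equation*}
	f_n=|I_n|^{-1/2}\sum_{x\in I_n}h(\eta_x),\qquad g_n=|I_n|^{-1/2}\sum_{x\in I_n}h(\eta_{D+x}).
\end{equation*}
By dominated convergence, $\ex[(f_n-g_n)^2]=\ex[|I_n\triangle(I_n+D)|]/|I_n|\to0$. Moreover, $f_n$ is asymptotically standard normal. Hence the events $\{f_n>0\}$ and $\{g_n>0\}$, as well as their intersection, have probabilities tending to $1/2$. It follows that $\alpha_Z(k)=1/4$. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

For $\gamma>1$, both factors in \eqref{eq:norm2} are at most $\sum_{n\ge k-1}\sup_xp_n(x)\le Ck^{1-\gamma}$. Thus $\rho_Z(k)\le Ck^{1-\gamma}$. All assertions will follow once we have bounded $\alpha_X(k)$ from below. By monotonicity, we may assume that $k$ is large.

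Fix a Borel set $E$ with $\theta=\pr(\eta_0\in E)\in(0,1)$, and let $\xi_x=\ind\{\eta_x\in E\}$. Put $s_k^2=\sum_{i,j=1}^kp_{|i-j|}(0)$ and
\begin{equation*}
	u_x=\frac1{s_k}\sum_{-k<i\le0}\ind\{S_i=x\},\qquad v_x=\frac1{s_k}\sum_{k\le j<2k}\ind\{S_j=x\},
\end{equation*}
so that $\ex[\|u\|^2]=\ex[\|v\|^2]=1$. Define $f$ and $g$ as in Proposition \ref{prop:cov}. They are functions of $(X_i)_{-k<i\le0}$ and $(X_j)_{k\le j<2k}$, respectively, and they are bounded by $\pi/2$. The covariance inequality for bounded variables gives $\cov(f,g)\le\pi^2\alpha_X(k)$.

The conditional mean of $f$ given the walk depends only on $(\eps_i)_{i\le0}$. By stationarity of the scenery, that of $g$ depends only on $(\eps_i)_{i>k}$. The two conditional means are therefore independent, and $\cov(f,g)$ is the expectation of the conditional covariance. With $H=\{\|u\|\le M,\ \|v\|\le M\}$, Proposition \ref{prop:cov} gives
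\begin{equation}\label{eq:covlower}
	\cov(f,g)\ge\frac{\theta(1-\theta)}{2(1+4M^2)^2s_k^2}\sum_{-k<i\le0}\ \sum_{k\le j<2k}\pr(\{S_i=S_j\}\cap H).
\end{equation}

Each integer $n$ with $|n-(2k-1)|\le k/2$ occurs at least $k/2$ times as a difference $j-i$ in this sum. By Assumption \ref{assump:return}, it follows that $\sum_{i,j}\pr(S_i=S_j)\ge ck^{2-\gamma}$. The event $H$ is determined by the steps other than $\eps_1,\dots,\eps_k$. Given these other steps, $S_i=S_j$ prescribes the value of $S_k$. Hence
\begin{equation*}
	\sum_{i,j}\pr(\{S_i=S_j\}\setminus H)\le k^2\,\pr(H^c)\sup_xp_k(x)\le CM^{-2}k^{2-\gamma},
\end{equation*}
with $C$ independent of $M$. For a sufficiently large fixed $M$, \eqref{eq:covlower} now yields
\begin{equation*}
	\alpha_X(k)\ge c\,k^{2-\gamma}/s_k^2.
\end{equation*}
Finally, $s_k^2\le2k\sum_{n=0}^{k-1}p_n(0)$. This is at most $Ck$ for $\gamma>1$, at most $Ck\log k$ for $\gamma=1$, and at most $Ck^{2-\gamma}$ for $\gamma<1$. \qed

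\subsection{Proof of Theorem \ref{thm:beta}}

Let $R$ and $R'$ be the ranges of two independent simple random walks that start at the origin and run forever. Put $Q(\ell)=\pr(|R\cap R'|>\ell)$. \cite{asselah2023} proved that, for $d\ge5$,
\begin{equation}\label{eq:AS}
	\lim_{\ell\to\infty}\ell^{-(1-2/d)}\log Q(\ell)\quad\text{exists and lies in }(-\infty,0).
\end{equation}
We also use that Assumption \ref{assump:return} holds with $\gamma=d/2>2$.

With the sets in \eqref{eq:setup}, let $N_z=|A\cap(B+z)|$ and $N=N_D$. Each $N_z$ has finite mean, and
\begin{equation}\label{eq:meet}
	\pr(N>0)\le\sum_{i\ge0}\sum_{j\ge k}p_{i+j}(0)\le Ck^{2-d/2}.
\end{equation}
Let $\pr_0$ be the product of the laws of $U$ and $V$. Under $\pr_0$, we write $V=(\omega_2,(\eta'_y)_{y\in B})$ with an independent scenery $\eta'$. Let $\nu$ be the law of $\eta_0$, and let $q\ge2$ be the number of its atoms.

\medskip\noindent\textit{Upper bound.} We apply the truncated second moment method to the likelihood ratio. Given $D=z$, the law of $(U,V)$ has the density
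\begin{equation*}
	\Lambda_z=\prod_{x\in A\cap(B+z)}\frac{\ind\{\eta_x=\eta'_{x-z}\}}{\nu(\eta_x)}
\end{equation*}
with respect to $\pr_0$. Therefore,
\begin{equation}\label{eq:likelihood}
	2\beta_Z(k)=\ex_0\Big[\Big|\sum_zp_{k-1}(z)(\Lambda_z-1)\Big|\Big].
\end{equation}
Given $(\omega_1,\omega_2)$, the variable $\Lambda_z$ has mean $1$ and variance $q^{N_z}-1$.

We claim that $\Lambda_z$ and $\Lambda_{z'}$ are conditionally uncorrelated for $z\ne z'$. Consider the bipartite graph on the disjoint union of $A$ and $B$ that joins $x\in A$ to $x-z$ and to $x-z'$, whenever these lie in $B$. It has finitely many edges, one for each factor of $\Lambda_z\Lambda_{z'}$. A cycle would alternate between the two types of edges, so a non-zero multiple of $z-z'$ would vanish. Thus the graph is a forest. Integrating over the color of a leaf replaces the factor of its edge by $1$. Removing leaves one at a time gives $\ex_0[\Lambda_z\Lambda_{z'}\mid\omega_1,\omega_2]=1$, as claimed.

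Let $\ell=\log k/\log q$. In \eqref{eq:likelihood}, we bound the terms with $N_z>\ell$ by the triangle inequality, and the sum of the others by its $L^2$-norm. Together with \eqref{eq:meet}, this gives
\begin{align}
	2\beta_Z(k)&\le2\,\pr(N>\ell)+\Big(q^\ell\sum_zp_{k-1}(z)^2\,\pr(N_z>0)\Big)^{1/2}\notag\\
	&\le2\,\pr(N>\ell)+\big(Ck^{1-d/2}\,\pr(N>0)\big)^{1/2}\notag\\
	&\le2\,\pr(N>\ell)+Ck^{3/2-d/2}.\label{eq:betaupper}
\end{align}

Suppose that $N>\ell$, and let $j\ge k$ be the first time with $S_j\in A$, say $S_j=S_{-i}$. Then all of $A\cap(B+D)$ is visited from time $j$ on. We sum over $i$ and $j$ and use the independence of the increments after time $j$ to obtain
\begin{equation*}
	\pr(N>\ell)\le\sum_{i\ge0}\ex\big[G_k(S_{-i})\ind_{E_i}\big].
\end{equation*}
Here $G_k=\sum_{j\ge k}p_j$ and $E_i=\{|(A-S_{-i})\cap R'|>\ell\}$, with $R'$ independent of the walk. The set $A-S_{-i}$ is contained in the union of the ranges of the simple random walks $(S_{-i+n}-S_{-i})_{n\ge0}$ and $(S_{-i-n}-S_{-i})_{n\ge0}$. So $\pr(E_i)\le2Q(\ell/2)$. Furthermore,
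\begin{equation*}
	\sup_xG_k(x)\le Ck^{1-d/2},\qquad\ex[G_k(S_{-i})]=G_{k+i}(0)\le C(k+i)^{1-d/2}.
\end{equation*}
By H\"older's inequality with exponents $5/4$ and $5$,
\begin{align*}
	\pr(N>\ell)&\le CQ(\ell/2)^{1/5}\,k^{(1-d/2)/5}\sum_{i\ge0}(k+i)^{4(1-d/2)/5}\\
	&\le Ck^{2-d/2}Q(\ell/2)^{1/5},
\end{align*}
where the series converges because $4(d/2-1)/5\ge6/5$. The upper bound follows from \eqref{eq:AS} and \eqref{eq:betaupper}.

\medskip\noindent\textit{Lower bound.} Let $\chi=\sum_t\nu(t)^2<1$, and now take $\ell=d\log k/\log(1/\chi)$. Put
\begin{equation*}
	A'=\{S_i:-2k\le i\le0\},\qquad B'=\{S_i-S_{k-1}:k\le i\le3k\}.
\end{equation*}
Let $T$ be the event that, for some $z$, the set $A'\cap(B'+z)$ has more than $\ell$ elements, and for each of its elements $x$ the color of $x$ in $U$ equals the color of $x-z$ in $V$. This event is determined by $(U,V)$. At most $(2k+1)^2$ shifts $z$ give a non-empty intersection, so
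\begin{equation*}
	\pr_0(T)\le(2k+1)^2\chi^\ell\le Ck^{2-d}.
\end{equation*}

For $0\le i<k\le j<2k$, let $E_{i,j}$ be the event that the sets
\begin{equation*}
	\{S_{-i-n}-S_{-i}:0\le n\le k\}\quad\text{and}\quad\{S_{j+n}-S_j:0\le n\le k\}
\end{equation*}
have more than $\ell$ points in common. It is independent of $\{S_{-i}=S_j\}$. By the estimate in \eqref{eq:meet} and by \eqref{eq:AS}, we have $\pr(E_{i,j})\ge Q(\ell)-Ck^{2-d/2}\ge Q(\ell)/2$ for large $k$. Let $Y$ be the number of pairs $(i,j)$ for which both $E_{i,j}$ and $\{S_{-i}=S_j\}$ occur. If $Y>0$, then $T$ occurs with $z=D$. As in the proof of Theorem \ref{thm:rate}, $\sum_{i,j}\pr(S_{-i}=S_j)\ge ck^{2-d/2}$, and so $\ex[Y]\ge ck^{2-d/2}Q(\ell)$.

If $S_{-i}=S_j$ and $S_{-i'}=S_{j'}$, then $S_{-i}-S_{-i'}=S_j-S_{j'}$. The last event has probability $p_{|i-i'|+|j-j'|}(0)$ and does not involve $\eps_1,\dots,\eps_k$. Given all other steps, $S_{-i}=S_j$ prescribes $S_k$. Hence
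\begin{equation*}
	\ex[Y^2]\le\sup_xp_k(x)\cdot4k^2\sum_{n,n'\ge0}p_{n+n'}(0)\le Ck^{2-d/2}.
\end{equation*}
Since $\pr(Y>0)\ge\ex[Y]^2/\ex[Y^2]$, we arrive at
\begin{equation*}
	\beta_Z(k)\ge\pr(T)-\pr_0(T)\ge ck^{2-d/2}Q(\ell)^2-Ck^{2-d}.
\end{equation*}
The lower bound follows from \eqref{eq:AS}. \qed

\subsection{Proof of Theorem \ref{thm:recurrent}}

The walk will jump on a sequence of widely separated scales. Scale $j$ contributes order $1/j$ to the expected number of returns, and the sum of these contributions diverges. The parts of the record that belong to different scales are nearly independent, so their maximal correlations combine by a supremum rather than a sum.

\medskip\noindent\textit{Construction.} We choose numbers $1=w_1>w_2>\dots$ and positive integers $L_1,L_2,\dots$ below. Let $(J_i,\eps_i)_{i\in\Z}$ be i.i.d.\ pairs such that the \textit{level} $J_i\in\N$ satisfies $\pr(J_i\ge j)=w_j$ and, given $J_i=j$, the step $\eps_i$ is uniform on $\{-L_j,\dots,L_j\}$. The steps are symmetric and generate $\Z$. Put
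\begin{equation*}
	\sigma_j=\max\{i\le0:J_i\ge j\},\qquad\tau_j=\min\{i\ge1:J_i\ge j\}.
\end{equation*}
Let $\Gamma_j=(\sigma_j,\tau_j,(J_i,\eps_i)_{\sigma_j<i<\tau_j})$, and consider its functions
\begin{equation*}
	\Delta_j=S_{\tau_j-1}-S_{\sigma_j},\qquad m_j=\max_{\sigma_j\le i<\tau_j}|S_i-S_{\sigma_j}|.
\end{equation*}
The law of $\Gamma_j$ depends only on $w_1,\dots,w_j$ and $L_1,\dots,L_{j-1}$. Suppose that these have been chosen, and let $\kappa_j$ be the function of Proposition \ref{prop:block} for $(\Gamma_j,\Delta_j,m_j)$ and $q=j$. Define
\begin{equation}\label{eq:parameters}
	\theta_j=\Big(\frac{j}{w_jL_j}\Big)^2,\qquad w_{j+1}=\theta_jw_j,\qquad t_j=\frac{\sqrt{\theta_j}}{L_j},
\end{equation}
where $t_0=1$ and $L_j$ is chosen so large that
\begin{equation}\label{eq:choice}
	\theta_j\le2^{-j},\qquad\kappa_j(L_j)\le2^{-j},\qquad t_j\le\frac{t_{j-1}}2,\qquad w_jL_j^2\ge\sum_{i<j}w_iL_i^2.
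\end{equation}
This defines the walk, without reference to the law of the scenery. In the rest of the proof, $c$ and $C$ are absolute constants.

\medskip\noindent\textit{Recurrence.} Let $\varphi$ be the characteristic function of $\eps_0$. For $|t|\le t_j$, by \eqref{eq:parameters} and \eqref{eq:choice},
\begin{equation*}
	1-\varphi(t)\le\frac{t^2}2\sum_{i\le j}w_iL_i^2+2w_{j+1}\le w_jL_j^2t_j^2+2w_{j+1}=3w_{j+1}.
\end{equation*}
So the integral of $1/(1-\varphi)$ over $(t_j/2,t_j]$ is at least $t_j/(6w_{j+1})=1/(6j)$. These intervals are disjoint, and thus $\int_0^1(1-\varphi(t))^{-1}\diff t=\infty$. The walk is recurrent by the Chung--Fuchs criterion \citep[Section~8]{spitzer1976}.

\medskip\noindent\textit{Correlation within one scale.} We cut the record into $X_0$ and the finite, possibly empty, words
\begin{equation*}
	U_j=(X_i)_{\sigma_{j+1}\le i<\sigma_j},\qquad V_j=(X_i)_{\tau_j\le i<\tau_{j+1}},\qquad j\in\N.
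\end{equation*}
A word consists of its letters only and carries no time indices. We apply Proposition \ref{prop:maxcorr} with $\omega_1=(J_i,\eps_i)_{i\le0}$, $\omega_2=(J_i,\eps_i)_{i\ge1}$, $D=0$, $A=\Z$ and $B=\{S_i:\tau_j\le i<\tau_{j+1}\}$. By \eqref{eq:norm1}, $\rho(U_j,V_j)^2\le\sup_x\pr(x\in B)$.

A sum of $n\ge1$ independent uniform variables on $\{-L,\dots,L\}$ takes any given value with probability at most $C/(L\sqrt n)$. This is clear for $n=1$. For $n\ge2$, it follows by Fourier inversion, as the characteristic function of one summand is bounded in modulus by $(1+cL^2t^2)^{-1/2}$ on $[-\pi,\pi]$. The expected number of times $i<\tau_{j+1}$ at which exactly $n$ of $J_1,\dots,J_i$ equal $j$ is $(1-\theta_j)^n/w_j$. Conditioning on the levels, we get
\begin{equation}\label{eq:within}
	\rho(U_j,V_j)^2\le\frac{C}{w_jL_j}\sum_{n\ge1}\frac{(1-\theta_j)^n}{\sqrt n}\le\frac{C}{w_jL_j\sqrt{\theta_j}}=\frac Cj.
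\end{equation}

\medskip\noindent\textit{Near independence of the scales.} Let $\eta_0$ take $q$ values, let $j\ge q$, and put
\begin{equation*}
	W_j=(X_0,U_1,V_1,\dots,U_{j-1},V_{j-1}).
\end{equation*}
The event $H=\{J_{\sigma_j}=J_{\tau_j}=j\}$ has probability at least $1-2\theta_j$. Given $H$, the following five objects are independent: $\Gamma_j$, the jumps $\xi=\eps_{\sigma_j}$ and $\xi'=\eps_{\tau_j}$, the shifted scenery $\tilde\eta=\eta_{S_{\sigma_j-1}+\cdot}$, and the outer steps
\begin{equation*}
	O=(J_{\sigma_j-n},\eps_{\sigma_j-n},J_{\tau_j+n},\eps_{\tau_j+n})_{n\ge1}.
\end{equation*}
Moreover, $\xi$ and $\xi'$ are then uniform on $\{-L_j,\dots,L_j\}$, the law of $\Gamma_j$ is unchanged, and $\tilde\eta$ has the law of $\eta$.

Now $W_j$ is a function of $(\Gamma_j,(\tilde\eta_{\xi+y})_{|y|\le m_j})$. On $H$, the pair $(U_j,V_j)$ is a function of $O$, $\tilde\eta$ and $S_{\tau_j}-S_{\sigma_j-1}=\xi+\Delta_j+\xi'$. Adjoining the independent variable $O$ does not change a $\beta$-coefficient. By Proposition \ref{prop:block} and \eqref{eq:choice}, the $\beta$-coefficient of $W_j$ and $(U_j,V_j)$ under $\pr(\,\cdot\mid H)$ is at most $2^{-j}$. Removing the conditioning changes the joint law and each of the two marginals by at most $2\theta_j$ in total variation. Thus
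\begin{equation*}
	\beta\big(W_j,(U_j,V_j)\big)\le7\cdot2^{-j},\qquad j\ge q.
\end{equation*}
Since $W_{j+1}=(W_j,U_j,V_j)$, we can iterate this bound. It shows that the law of
\begin{equation}\label{eq:sequence}
	\big(W_j,\,(U_j,V_j),\,(U_{j+1},V_{j+1}),\,\dots\big)
\end{equation}
is within $14\cdot2^{-j}$ of the product of the laws of its terms in total variation, first for finitely many terms and then, by approximation, for all of them.

\medskip\noindent\textit{Conclusion.} We use the theorem of \cite{csaki1963}, see also Theorem 5.1 of \cite{bradley2005}: if the $\sigma$-algebras $\Fc_n\vee\Gc_n$, $n\in\N$, are independent, then
\begin{equation*}
	\rho\Big(\bigvee_n\Fc_n,\bigvee_n\Gc_n\Big)=\sup_n\rho(\Fc_n,\Gc_n).
\end{equation*}
Let $\Fc=\sigma(X_0,U_1,U_2,\dots)$ and $\Gc=\sigma(\tau_j,V_j,V_{j+1},\dots)$. The variables $(X_0,U_1,\dots,U_{j-1})$ and $\tau_j$ are independent. Both are functions of $W_j$, since $\tau_j-1$ is the total length of $V_1,\dots,V_{j-1}$. Under the product law for \eqref{eq:sequence}, the theorem and \eqref{eq:within} therefore give $\rho(\Fc,\Gc)\le Cj^{-1/2}$. Under the true law, it follows that
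\begin{equation*}
	\alpha(\Fc,\Gc)\le Cj^{-1/2}+42\cdot2^{-j}.
\end{equation*}

The past $(X_i)_{i\le0}$ is $\Fc$-measurable. The intersection of any event in $\sigma(X_i:i\ge k)$ with $\{\tau_j\le k\}$ belongs to $\Gc$, and $\pr(\tau_j>k)=(1-w_j)^k$. Hence
\begin{equation*}
	\alpha_X(k)\le Cj^{-1/2}+42\cdot2^{-j}+(1-w_j)^k
\end{equation*}
for all $j\ge q$ and $k\in\N$. Letting $k\to\infty$ and then $j\to\infty$ shows that $X$ is strongly mixing. \qed

\end{document}
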